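\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}
\usepackage{algorithm}
\usepackage{algpseudocode}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathds{1}_{\{#1\}}}
\newcommand{\independent}{\mathrel{\perp\!\!\!\perp}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{A Constant-Factor Characterization of the Utility-Privacy Trade-off Under Full Data Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A curator observes a private variable $X$ and a useful variable $Y$, and releases $U$. Let $G_\epsilon$ be the largest utility $I(Y;U)$ compatible with $I(X;U)\leq\epsilon$. Under perfect privacy, $G_0$ is known to be within one nat of a closed-form quantity $J$, namely $H(Y)$ minus the functional information. This gives no guarantee when $J$ is below one nat. We prove that $J/4\leq G_0\leq J$ for all finite alphabets. The lower bound is achieved by a mechanism that needs one sorting operation per release and no knowledge of the distribution of $X$. The constant $1/4$ cannot be raised above $1-1/(2\ln2)\approx0.279$, and no mechanism designed without that knowledge can guarantee more than this fraction of $G_0$. We also prove $G_0\geq J-1+e^{-J}$, which is best possible whenever $e^J$ is an integer. The whole trade-off is then determined within a factor of five: $J/4+\epsilon\leq G_\epsilon\leq(\sqrt J+\sqrt\epsilon)^2$ for $0\leq\epsilon\leq I(X;Y)$. Finally, $G_0$ is found exactly for ternary $X$ and arbitrary $Y$.
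\end{abstract}

\section{Introduction}
Suppose that Alice is rewarded for telling Bob about some \textit{useful} data $Y$, and that $Y$ is correlated with \textit{private} data $X$ which Bob should not learn. She passes her data through a randomized mechanism and hands over its output $U$. Before choosing the mechanism, she would like to know how much utility is available, and whether a simple scheme collects a fair share of it.

Formally, let $(X,Y)\sim p_{XY}$ take values in finite sets $\mathcal{X},\mathcal{Y}$. In the \textit{full data observation} model, the mechanism sees both variables, and the utility-privacy trade-off is
\begin{equation}\label{Geps}
G_\epsilon(X,Y)\triangleq\max_{\substack{p_{U|XY}:\\I(X;U)\leq\epsilon}}I(Y;U),\qquad\epsilon\in[0,I(X;Y)].
\end{equation}
The case $\epsilon=0$ is called \textit{perfect privacy} \cite{RG-JSAIT,Shkel}. It is a linear program with up to $|\mathcal{Y}|^{|\mathcal{X}|}$ variables, and deciding whether $G_0=H(Y|X)$ is NP-complete \cite{Coban}. Explicit bounds are therefore needed. With $\tau\triangleq\sum_y\min_xp(y|x)$, Rassouli and G\"und\"uz \cite[Theorems 1 and 2]{RG} show that
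\begin{equation}\label{RGbound}
\big(H(Y)-(1-\tau)\min\{H(X),\ln|\mathcal{Y}|\}\big)^+\leq G_0\leq H(Y)-(1-\tau)H_b\big(\min_xp(x)\big).
\end{equation}
Their mechanism does not use $p_X$, and it is optimal if $|\mathcal{X}|=2$ or $(|\mathcal{X}|,|\mathcal{Y}|)=(3,2)$ \cite[Theorem 3]{RG}. For larger alphabets, the lower bound in (\ref{RGbound}) can be zero while $G_0$ is arbitrarily large.

Maximizing $I(Y;U)$ over $U\independent X$ is also the problem of one-shot channel simulation, and the strongest general bounds come from that literature. In \cite{LiElGamal}, the Poisson functional representation is shown to reach $H(Y|X)$ up to a term logarithmic in $I(X;Y)$. This is carried over to $\epsilon>0$ in \cite{Zamani}. A converse in \cite[Proposition 1]{LiElGamal}, generalized in \cite{FSW}, involves what is now called the functional information $I_F$. It is matched within one nat in \cite{Hill,Flamich}. Li \cite{Li} refines the achievability using the exponential functional information $I_E$, which satisfies $I(X;Y)\leq I_E\leq I_F$. In terms of utility, these results read
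\begin{equation}\label{known}
H(Y)-I_F-1\leq H(Y)-I_E-1\leq G_0\leq H(Y)-I_F.
\end{equation}
Both lower bounds are vacuous whenever $H(Y|X)\leq1$ nat, for instance when each $x$ is compatible with at most two values of $Y$. This is not only a weakness of the analysis: Example \ref{ex1} below shows that the Poisson functional representation can collect an arbitrarily small fraction of $G_0$. To our knowledge, no closed-form expression has been shown to be within a universal constant factor of $G_0$.

Writing $J\triangleq H(Y)-I_F$, our contributions are the following.
\begin{itemize}
\item A mechanism that does not use $p_X$ is shown to achieve at least $J/4$, and hence a quarter of the optimum, for every source (Theorem \ref{th1}). A variant also retains the lower bound in (\ref{RGbound}).
\item The lower bounds in (\ref{known}) are strictly improved for every source. In particular, $G_0\geq J-1+e^{-J}$ (Theorem \ref{th2}).
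\item The latter bound is shown to be tight at $J=\ln k$ for all integers $k\geq2$. The constant $1/4$ cannot be raised above $0.279$, either for the formula or for mechanisms that do not use $p_X$ (Proposition \ref{limits}).
\item For all $\epsilon$, $G_\epsilon$ is shown to lie between $J/4+\epsilon$ and five times this value (Theorem \ref{th3}).
\item The exact solution in \cite{RG} is extended to $|\mathcal{X}|=3$ and arbitrary $\mathcal{Y}$ (Theorem \ref{th4}).
\end{itemize}

\textbf{Notations.} Capital, lower case and calligraphic letters denote random variables, their values and sets, respectively. Information is measured in nats. We write $[n]\triangleq\{1,\ldots,n\}$, $(a)^+\triangleq\max\{a,0\}$, and $\bar t\triangleq1-t$ for $t\in[0,1]$. Binary entropy, differential entropy and relative entropy are $H_b(\cdot)$, $h(\cdot)$ and $D(\cdot\|\cdot)$. For $r\geq0$, let $\phi(r)\triangleq-r\ln r$ and $\eta(r)\triangleq r\ln r-r+1$, with $0\ln0\triangleq0$. Symbols with $p(y)=0$ are left out of all sums. The argument $(X,Y)$ is dropped when it is clear.

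\section{Preliminaries}
\begin{definition}
For $y\in\mathcal{Y}$ and $t\in[0,1]$, let
\begin{equation*}
w_y(t)\triangleq\sum_xp(x)\ind{p(y|x)>t},\qquad\ell_y(t)\triangleq\frac{w_y(t)}{p(y)}.
\end{equation*}
Each $\ell_y$ is a non-increasing probability density on $[0,1]$. The functional information \cite{Hill,Flamich} is $I_F\triangleq\sum_y\int_0^1\phi(w_y(t))\,dt$. We define
\begin{align}
J&\triangleq H(Y)-I_F=\sum_yp(y)\int_0^1\ell_y\ln\ell_y\,dt=\sum_yp(y)\int_0^1\eta(\ell_y)\,dt,\label{Jdef}\\
K&\triangleq\sum_yp(y)\int_0^1\frac{\ell_y^2\ln\ell_y}{2(\ell_y-1)}\,dt-\frac12,\label{Kdef}
\end{align}
where the integrand in (\ref{Kdef}) is extended by continuity to $\ell_y\in\{0,1\}$.
\end{definition}
Since $\ell_y$ is a step function, $J$ and $K$ are finite sums. They are computed by sorting the numbers $p(y|x)$, $x\in\mathcal{X}$, for each $y$. For any integrable $\sigma$, the definition of $\ell_y$ gives
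\begin{equation}\label{layer}
\sum_xp(x)\int_0^{p(y|x)}\sigma(t)\,dt=p(y)\int_0^1\ell_y(t)\sigma(t)\,dt.
\end{equation}
We also use the Donsker--Varadhan inequality: for distributions $P,Q$ and a $P$-integrable function $g$,
\begin{equation}\label{DV}
\E_P[g]\leq D(P\|Q)+\ln\E_Q[e^g].
\end{equation}
For a given mechanism, we write $r_y(u)\triangleq p(y|u)/p(y)$. Then $\E[r_y(U)]=1$ and
\begin{equation}\label{rform}
I(Y;U)=\E[\ln r_Y(U)]=\sum_yp(y)\E[\eta(r_y(U))].
\end{equation}

\begin{remark}\label{finite}
Let $U\independent X$ be possibly continuous, and suppose that $f(x,U)\sim p_{Y|X}(\cdot|x)$ for all $x$. Then $Y=f(X,U)$ satisfies $I(Y;U)\leq G_0$, where the maximum in (\ref{Geps}) is over finite $\mathcal{U}$.
\end{remark}
\begin{proof}
The random map $U'\triangleq f(\cdot,U)$ takes finitely many values and is independent of $X$. The law of $Y$ given $U$ depends on $U$ only through $U'$. Hence $I(Y;U)=I(Y;U')$.
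\end{proof}
Following \cite{RG}, a mechanism is called \textit{$p_X$-invariant} if it is built from $p_{Y|X}$ alone.

\section{Full data observation model}
We first derive two lower bounds on $G_0$ and examine their tightness. We then turn to $\epsilon>0$, and end with the exact solution for ternary $X$.

The bound $G_0\leq J$ would be met if there were uniform variables $T_y$, independent of $X$, such that $Y=y$ exactly when $T_y<p(y|X)$. For binary $Y$ this can be arranged \cite{LiElGamal}, \cite[Proposition 7]{Flamich}. In general it cannot, because the events for different symbols must be disjoint for all $x$ at once. We settle the conflicts by visiting the symbols in a random order, and we release the order together with the thresholds.\footnote{For a fixed order, the construction is the classical sequential conditional quantile transform \cite{Rosenblatt} applied to the indicators of the symbols. The use of a random order to share a resource among competing requests is familiar from contention resolution \cite{FV,AW}.}

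Let $U\triangleq(V_y,T_y)_{y\in\mathcal{Y}}$ consist of independent uniform variables on $(0,1)$, independent of $X$. We call $V_y$ the priority of $y$. For each $x$, define
\begin{equation}\label{hazard}
m_y(x)\triangleq\sum_{y':V_{y'}\leq V_y}p(y'|x),\qquad\lambda_y(x)\triangleq\frac{p(y|x)}{m_y(x)},
\end{equation}
with $0/0\triangleq0$. Let $f(x,U)$ be the symbol of highest priority among those with $T_y<\lambda_y(x)$. Such a symbol exists, because the one of lowest priority in the support of $p_{Y|X}(\cdot|x)$ has $\lambda_y(x)=1$.

The next Lemma is the main step. It says that a symbol of priority $v$ does at least as well as if it were given its ideal threshold with probability $v$, whatever the other probabilities $p(y'|x)$ are.
\begin{lemma}\label{key}
For every $x$, we have $f(x,U)\sim p_{Y|X}(\cdot|x)$, and this remains true conditionally on the priorities. Moreover, for every $y$, every $v\in(0,1)$ and every bounded non-increasing $\sigma:[0,1]\to\mathbb{R}$,
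\begin{equation}\label{keyeq}
\E\big[\ind{f(x,U)=y}\sigma(T_y)\,\big|\,V_y=v\big]\geq v\int_0^{p(y|x)}\sigma(t)\,dt+\bar v\,p(y|x)\int_0^1\sigma(t)\,dt.
\end{equation}
\end{lemma}
\begin{proof}
Write $p\triangleq p(y|x)$, $m\triangleq m_y(x)$, and let $V$ be the vector of priorities. If $p=0$, then $y$ is never selected and both sides of (\ref{keyeq}) vanish. Assume $p>0$. Given $V$, the probability that every symbol of higher priority is rejected is the telescoping product
\begin{equation*}
\prod_{y':V_{y'}>V_y}\frac{m_{y'}(x)-p(y'|x)}{m_{y'}(x)}=m.
\end{equation*}
Therefore,
\begin{equation}\label{select}
\Pr\{f(x,U)=y\,|\,V,T_y\}=m\ind{T_y<p/m}.
\end{equation}
Integrating over $T_y$ gives $p$, which is the first claim.

If $p=1$, then (\ref{keyeq}) is an equality. Let $p<1$, and put $\Sigma(s)\triangleq\int_0^s\sigma(t)\,dt$. By (\ref{select}), the left side of (\ref{keyeq}) equals $\E[m\Sigma(p/m)\,|\,V_y=v]$. Since $\Sigma$ is concave, so is its perspective $m\mapsto m\Sigma(p/m)$ on $[p,1]$. It thus lies above its chord:
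\begin{equation*}
m\Sigma(p/m)\geq\frac{m-p}{1-p}\,\Sigma(p)+\frac{1-m}{1-p}\,p\Sigma(1).
\end{equation*}
Given $V_y=v$, each of the other symbols has a lower priority with probability $v$. Hence $\E[m\,|\,V_y=v]=p+v(1-p)$, and (\ref{keyeq}) follows.
\end{proof}

We also need an elementary inequality.
\begin{lemma}\label{quarter}
For all $r\geq0$,
\begin{equation*}
\int_0^1\eta(\bar v+vr)\,dv=\frac{r^2\ln r}{2(r-1)}-\frac{3r-1}{4}\geq\frac{\eta(r)}{4}.
\end{equation*}
\end{lemma}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

\begin{algorithm}
\caption{A $p_X$-invariant mechanism with utility at least $G_0/4$.}\label{alg}
\begin{algorithmic}[1]
\Function{Release}{$x,y,p_{Y|X}(\cdot|x)$}
\State Draw $V_{y'}$, $y'\in\mathcal{Y}$, independently and uniformly from $(0,1)$
\State Sort them and compute $\lambda_{y'}(x)$, $y'\in\mathcal{Y}$, from (\ref{hazard})
\State Draw $T_y$ uniformly from $(0,\lambda_y(x))$
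\State For each $y'$ with $V_{y'}>V_y$, draw $T_{y'}$ uniformly from $(\lambda_{y'}(x),1)$
\State For each $y'$ with $V_{y'}<V_y$, draw $T_{y'}$ uniformly from $(0,1)$
\State \Return $U=(V_{y'},T_{y'})_{y'\in\mathcal{Y}}$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th1}
For every $p_{XY}$, the output of Algorithm \ref{alg} satisfies $U\independent X$ and $I(Y;U)\geq K$. Moreover,
\begin{equation}\label{main}
\frac J4\leq K\leq G_0\leq J.
\end{equation}
\end{theorem}
\begin{proof}
Let $Y=f(X,U)$ as above. By Lemma \ref{key}, $(X,Y)\sim p_{XY}$, and the priorities are independent of $(X,Y)$. Given the priorities, the event $\{f(x,U)=y\}$ restricts each threshold to the interval used in steps 4--6. Hence Algorithm \ref{alg} samples from the law of $U$ given $(X,Y)=(x,y)$, and its output is independent of $X$.

For each $y$, define the probability density $q_y(v,t)\triangleq\bar v+v\ell_y(t)$ on $(0,1)^2$. It is non-increasing in $t$. Also $\bar v\leq q_y\leq1/p(y)$, so that $\ln q_y(v,\cdot)$ is bounded for each $v$ and all the expectations below are finite. We have
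\begin{align}
I(Y;U)&=\sum_yp(y)D(P_{U|Y=y}\|P_U)\nonumber\\
&\geq\sum_y\E\big[\ind{Y=y}\ln q_y(V_y,T_y)\big]\label{s1}\\
&\geq\sum_yp(y)\int_0^1\!\!\int_0^1q_y(v,t)\ln q_y(v,t)\,dt\,dv\label{s2}\\
&=\sum_yp(y)\int_0^1\!\!\int_0^1\eta\big(\bar v+v\ell_y(t)\big)\,dv\,dt.\label{s3}
\end{align}
Here (\ref{s1}) is (\ref{DV}) with $g=\ln q_y(V_y,T_y)$, for which $\E[e^g]=1$. To get (\ref{s2}), apply Lemma \ref{key} with $\sigma=\ln q_y(v,\cdot)$, average over $x$ using (\ref{layer}), and integrate over $v$. Equality (\ref{s3}) holds because $q_y$ integrates to one.

Since $\int_0^1(3\ell_y-1)/4\,dt=1/2$, Lemma \ref{quarter} shows that (\ref{s3}) equals $K$ and is at least $J/4$. Remark \ref{finite} gives $K\leq G_0$. The bound $G_0\leq J$ is the known converse in (\ref{known}); it is also the case $\epsilon=0$ of the upper bound in Theorem \ref{th3}.
\end{proof}

The first stage of the algorithm in \cite{RG} discloses the part of $p_{Y|X}$ that is common to all $x$. Placing that stage before Algorithm \ref{alg} gives one mechanism with the guarantees of both.
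\begin{corollary}\label{cor1}
Suppose $\tau<1$. Let $p'(y|x)\triangleq(p(y|x)-\min_{x'}p(y|x'))/\bar\tau$, and let $J'$ be the value of $J$ for $p_X\cdot p'$. There is a $p_X$-invariant mechanism with $U\independent X$ that achieves the lower bound in (\ref{RGbound}) and also satisfies
\begin{equation*}
I(Y;U)\geq J-\tfrac34\bar\tau J'\geq J/4.
\end{equation*}
\end{corollary}
\begin{proof}
Toss a coin independently of $X$ and include its outcome in $U$. With probability $\tau$, draw $Y$ from $\min_xp(\cdot|x)/\tau$ and release it. Otherwise, let $Y$ be the output $Y'$ of the channel $p'$, and release the output $U'$ of Algorithm \ref{alg} for that channel. Then $(X,Y)\sim p_{XY}$, $U\independent X$, and $H(Y|U)=\bar\tau H(Y'|U')$.

As $Y'$ is a function of $(X,U')$, we have $H(Y'|U')\leq\min\{H(X),\ln|\mathcal{Y}|\}$, which gives the bound in (\ref{RGbound}). By Theorem \ref{th1}, we also have $H(Y'|U')\leq I_F'+\frac34J'$, where primes refer to $p'$. Now $w_y(t)=1$ for $t<\min_xp(y|x)$, and $w_y(\min_xp(y|x)+\bar\tau s)=w_y'(s)$. Hence $I_F=\bar\tau I_F'$, which proves the first inequality. The second follows from $\bar\tau J'=\bar\tau H(Y')-I_F\leq H(Y)-I_F$.
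\end{proof}

The following example shows that the factor in $G_0\leq4K$ is exact. It also shows why the mechanism behind (\ref{known}) could not have been used in Theorem \ref{th1}. For finite $\mathcal{Y}$, that mechanism, the Poisson functional representation \cite{LiElGamal}, releases independent unit exponential variables $Z=(Z_y)_{y\in\mathcal{Y}}$, with $Z\independent X$ and
\begin{equation}\label{PFR}
Y=\argmin_y\frac{Z_y}{p(y|X)}.
\end{equation}

\begin{example}\label{ex1}
Let $\mathcal{Y}=\{a_1,\ldots,a_n,b_1,\ldots,b_n\}$ and $\alpha,\beta\in(0,1)$. With probability $\alpha$, let $X=(i,j)$ be uniform on $[n]^2$, and let $Y$ be $a_i$ or $b_j$ with probabilities $\beta$ and $\bar\beta$. With probability $\bar\alpha$, let $X=j$ be uniform on $[n]$, and let $Y=b_j$.

Then $\ell_{a_i}(t)=\ind{t<\beta}/\beta$ and $\ell_{b_j}(t)=1+O(\alpha)$. Since $\eta(1+d)=O(d^2)$, we get, as $\alpha\to0$,
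\begin{equation*}
J=\alpha\beta\ln\frac1\beta+O(\alpha^2),\qquad K=\frac{\alpha\beta}{2}\Big(\frac1{\bar\beta}\ln\frac1\beta-1\Big)+O(\alpha^2).
\end{equation*}
Letting $\alpha\to0$ and then $\beta\to1$ gives $K/J\to1/4$. For $n=1$, $Y$ is binary and $G_0=J$, so $G_0/K\to4$.

Now use (\ref{PFR}) and let $n\to\infty$. By the law of large numbers, the bounded variable $r_{a_i}(Z)$ tends to $\beta^{-1}\exp(-Z_{a_i}\bar\beta/\beta)$. Also $r_{b_j}(Z)=1+O(\alpha)$, uniformly in $n$ and $Z$. By (\ref{rform}),
\begin{equation*}
\limsup_{n\to\infty}I(Y;Z)=\alpha\beta\Big(\ln\frac1\beta-\bar\beta\Big)+O(\alpha^2).
\end{equation*}
As $\alpha\to0$ and then $\beta\to1$, this is a vanishing fraction of $J$, and hence of $G_0\geq J/4$.
\end{example}

When $J$ is large, (\ref{PFR}) gives the stronger guarantee. Let $P\triangleq p_{Y|X}(Y|X)$ and $c\triangleq\E[P]\in(0,1]$, and let $E$ be a unit exponential variable independent of $(X,Y)$. In this notation, the quantity introduced in \cite{Li} is $I_E=H(Y)+h(PE|Y)-1$. The next Theorem adds $c$ to the better lower bound in (\ref{known}).
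\begin{theorem}\label{th2}
For every $p_{XY}$,
\begin{equation}\label{second}
G_0\geq H(Y)-I_E-1+c\geq J-1+e^{-J}.
\end{equation}
\end{theorem}
\begin{proof}
Given $X=x$, the minimum in (\ref{PFR}) is a unit exponential variable. It is independent of the minimizer, whose law is $p_{Y|X}(\cdot|x)$. We may thus write $Z_Y=PE$. Keeping only the coordinate $Z_y$ in the $y$-th divergence, we obtain
\begin{equation}\label{p1}
G_0\geq I(Y;Z)\geq\sum_yp(y)D(P_{Z_y|Y=y}\|P_{Z_y})=\E[PE]-h(PE|Y)=c-h(PE|Y),
\end{equation}
which is the first inequality.

We bound $h(PE|Y)$ in two ways. First, the exponential law has the largest entropy among laws on $(0,\infty)$ with a given mean, so
\begin{equation}\label{p2}
h(PE|Y)\leq h(PE)\leq1+\ln c.
\end{equation}
The second bound is the inequality $I_E\leq I_F$ of \cite{Li} (see also \cite{Flamich}), whose proof we recall. Write $E=T\Gamma$, where $T$ is uniform on $(0,1)$, $\Gamma$ has density $se^{-s}$, and $T,\Gamma,(X,Y)$ are independent. Given $Y=y$, the density of $PT$ is $\ell_y$, so $h(PT|Y)=-J$. Moreover, $h(PT|X,Y)=\E[\ln P]$ and $h(PE|X,Y)=1+\E[\ln P]$. The data processing inequality $I(X;PT\Gamma|Y)\leq I(X;PT|Y)$ therefore gives
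\begin{equation}\label{p3}
h(PE|Y)\leq1-J.
\end{equation}
If $c\geq e^{-J}$, the second inequality in (\ref{second}) follows from (\ref{p3}). If $c<e^{-J}$, it follows from (\ref{p2}), because $c-1-\ln c$ is decreasing on $(0,1]$.
\end{proof}

To examine tightness, let the \textit{$(n,k)$ subset source} be the pair in which $X$ is a uniformly chosen $k$-element subset of $[n]$, and $Y$ is uniform on $X$. Here $\ell_y(t)=k\ind{t<1/k}$, so $J=\ln k$. Define
\begin{equation*}
\kappa\triangleq1-\frac{1}{2\ln2}=0.2786\ldots
\end{equation*}
\begin{proposition}\label{limits}
The following statements hold.
\begin{enumerate}
\item For the $(n,k)$ subset source with fixed $k\geq2$, $G_0\to\ln k-1+1/k$ as $n\to\infty$. Thus (\ref{second}) cannot be improved as a function of $J$ at $J=\ln k$. For $k=2$, we have $G_0\to K=\kappa J$.
\item For every $\delta>0$, there are two sources with the same $p_X$ and the same functions $w_y$ whose values of $G_0$ are positive and have ratio below $\kappa+\delta$.
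\item For every $\delta>0$, there is a channel $p_{Y|X}$ with the following property. For every mechanism that is perfectly private under all $p_X$, there is a $p_X$ under which $I(Y;U)<(\kappa+\delta)G_0$.
\end{enumerate}
\end{proposition}
\begin{proof}
For the first statement, we use the majorization argument in \cite[Theorem 10]{Li}. Let $U\independent X$. For any $u$ and any $\mathcal{A}\subseteq[n]$,
\begin{equation*}
\Pr\{Y\in\mathcal{A}|U=u\}\leq\Pr\{X\cap\mathcal{A}\neq\emptyset\}=\Pr\{\min X\leq|\mathcal{A}|\}.
\end{equation*}
Hence the law of $\min X$ majorizes $p_{Y|U}(\cdot|u)$, and $G_0\leq\ln n-H(\min X)$. Since $\Pr\{\min X=j\}=\binom{n-j}{k-1}/\binom nk$, the function $t\mapsto n\Pr\{\min X=\lceil nt\rceil\}$ is bounded by $k$ and tends to $k\bar t^{\,k-1}$. Therefore,
\begin{equation*}
\ln n-H(\min X)\to\int_0^1k\bar t^{\,k-1}\ln\big(k\bar t^{\,k-1}\big)\,dt=\ln k-1+\frac1k.
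\end{equation*}
Theorem \ref{th2} gives the matching lower bound. For $k=2$, (\ref{Kdef}) gives $K=\ln2-1/2=\kappa\ln2$.

For the second statement, let $n$ be even. Let $X=(i,j)$ be uniform on $[n/2]\times[n-1]$, and let $Y$ be uniform on $\{2i-1,2i\}$. As in the $(n,2)$ subset source, $X$ is uniform on $\binom n2$ values and $w_y(t)=\frac2n\ind{t<1/2}$. Here, however, the parity of $Y$ is independent of $X$, so $G_0=\ln2$.

For the third statement, take the channel of the $(n,2)$ subset source with $n$ even. For $\mathcal{A}\subset[n]$ of size $n/2$, let $p_X^{\mathcal{A}}$ be uniform on the pairs with exactly one element in $\mathcal{A}$. Under this distribution $Y$ is uniform, and releasing $\ind{Y\in\mathcal{A}}$ shows that $G_0=J=\ln2$.

Fix a mechanism as in the statement. Neither the law of $U$ nor the numbers $a_{ij}(u)\triangleq\Pr\{Y=i\,|\,X=\{i,j\},U=u\}$ depend on $p_X$. Under the uniform distribution on all pairs and under $p_X^{\mathcal{A}}$, the likelihood ratios in (\ref{rform}) are, respectively,
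\begin{equation*}
r_i(u)=\frac2{n-1}\sum_{j\neq i}a_{ij}(u),\qquad r_i^{\mathcal{A}}(u)=\frac4n\sum_{j:\,|\{i,j\}\cap\mathcal{A}|=1}a_{ij}(u),
\end{equation*}
where both sums are over $j\neq i$. Choose $\mathcal{A}$ uniformly at random. The second sum then runs over a uniformly chosen set of $n/2$ of the $n-1$ indices. Thus $r_i^{\mathcal{A}}(u)\in[0,2]$ has mean $r_i(u)$ and variance at most $2/n$. Since $\eta$ is uniformly continuous on $[0,2]$, the average of $\eta(r_i^{\mathcal{A}}(u))$ over $\mathcal{A}$ is $\eta(r_i(u))+o(1)$, uniformly in $i$, $u$ and the mechanism. By (\ref{rform}) and the first statement, the utility averaged over $\mathcal{A}$ is at most $\kappa\ln2+o(1)$. The same bound therefore holds for some $\mathcal{A}$.
\end{proof}

\begin{remark}\label{gap}(\textbf{The best constant})
By the second statement, no formula in $p_X$ and the functions $w_y$ determines $G_0$ within a factor smaller than $1/\kappa=3.588\ldots$, while Theorem \ref{th1} gives the factor $4$. All the expressions in (\ref{RGbound}) and (\ref{known}) are formulas of this kind. Since $(J-1+e^{-J})/J$ is increasing and equals $\kappa$ at $J=\ln2$, the infimum of $G_0/J$ over sources with $J\geq\ln2$ is exactly $\kappa$. Over all sources with $J>0$, we have only shown that it lies in $[1/4,\kappa]$.
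\end{remark}

We now allow a positive leakage. The bound $G_\epsilon\leq H(Y|X)+\epsilon$ of \cite{RG,Zamani} is not enough for a constant factor, because $H(Y|X)/J$ is unbounded.\footnote{Let $Y$ be a uniform bit, and let $X$ be $Y$ erased with probability $\alpha$. Then $H(Y|X)=\alpha\ln2$, whereas $J=O(\alpha^2)$.} The following Lemma leads to a converse in terms of $J$.
\begin{lemma}\label{tilt}
Let $R\geq0$ take finitely many values, with $\E[R]=1$, and let $\theta\in(0,1)$. There is a bounded non-increasing $\rho:(0,1)\to(0,\infty)$ such that $\ln\rho$ is integrable, $\int_0^1\rho^\theta\,dt\leq1$, and
\begin{equation}\label{tilteq}
\frac1{\bar\theta}\ln\E\big[\max\{R/z,1\}^{\bar\theta}\big]=\int_0^1\big(\ln\rho(t)-\ln z\big)^+dt,\qquad\forall z>0.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

\begin{theorem}\label{th3}
For every $p_{XY}$ and every $\epsilon\in[0,I(X;Y)]$,
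\begin{equation}\label{third}
\max\{K,\,J-1+e^{-J}\}+\epsilon\leq G_\epsilon\leq\big(\sqrt J+\sqrt\epsilon\big)^2.
\end{equation}
In particular, $J/4+\epsilon\leq G_\epsilon\leq5(J/4+\epsilon)$.
\end{theorem}
\begin{proof}
The lower bound is obtained by the usual time sharing. For $\epsilon=0$ it has been proved, so let $\epsilon>0$, and let $U_0\independent X$ be the output of either mechanism above. With probability $\gamma\triangleq\epsilon/I(X;Y)$ release $Y$, and otherwise release $U_0$, indicating which choice was made. The leakage is $\epsilon$. The utility is $I(Y;U_0)+\gamma(H(Y)-I(Y;U_0))$, which is at least $I(Y;U_0)+\epsilon$ because $I(Y;U_0)\leq H(Y|X)$.

For the upper bound, let $I(X;U)\leq\epsilon$ and fix $\theta\in(0,1)$. Let $\rho_y$ be given by Lemma \ref{tilt} for $R=r_y(U)$, where $U\sim p_U$. Fix $x$ and positive numbers $z_y$, and set
\begin{equation*}
B_y(u)\triangleq\max\{r_y(u)/z_y,1\}^{\bar\theta},\qquad B(u)\triangleq\max_yB_y(u).
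\end{equation*}
Since each $B_y\geq1$,
\begin{equation}\label{c1}
\E[B(U)]\leq1+\sum_y\big(\E[B_y(U)]-1\big)\leq\prod_y\E[B_y(U)].
\end{equation}
Writing $D_x\triangleq D(p_{U|X}(\cdot|x)\|p_U)$, we get
\begin{align}
\E[\ln r_Y(U)|X=x]&\leq\sum_yp(y|x)\ln z_y+\frac1{\bar\theta}\E[\ln B(U)|X=x]\nonumber\\
&\leq\frac{D_x}{\bar\theta}+\sum_y\Big[p(y|x)\ln z_y+\int_0^1(\ln\rho_y(t)-\ln z_y)^+dt\Big],\label{c2}
\end{align}
where (\ref{c2}) uses (\ref{DV}), (\ref{c1}) and (\ref{tilteq}). If $0<p(y|x)<1$, the choice $z_y=\rho_y(p(y|x))$ makes the bracket equal to $\int_0^{p(y|x)}\ln\rho_y\,dt$, since $\rho_y$ is non-increasing. The same value is obtained with a large $z_y$ if $p(y|x)=0$, and in the limit $z_y\to0$ if $p(y|x)=1$. Averaging over $x$ with (\ref{layer}) yields
\begin{equation*}
I(Y;U)\leq\frac\epsilon{\bar\theta}+\sum_yp(y)\int_0^1\ell_y\ln\rho_y\,dt.
\end{equation*}
By (\ref{DV}), $\theta\int\ell_y\ln\rho_y\leq\int\ell_y\ln\ell_y+\ln\int\rho_y^\theta$, and the last term is non-positive. Hence $I(Y;U)\leq\epsilon/\bar\theta+J/\theta$. The infimum over $\theta$ is $(\sqrt J+\sqrt\epsilon)^2$.

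The last claim follows from Theorem \ref{th1} and $2\sqrt{J\epsilon}\leq J/4+4\epsilon$.
\end{proof}

For ternary $X$, the bound $G_0\leq J$ can already be strict \cite[Proposition 8]{Flamich}, \cite[Example 1]{Coban}. The last Theorem gives the deficit exactly. The parameter $\mu$ below, and couplings that give priority to triple and then pairwise agreements, appear in the work of Makur and Singh \cite{Makur} on minimizing the expected number of distinct values in a coupling.
\begin{theorem}\label{th4}
Let $\mathcal{X}=[3]$, labeled so that $p_i\triangleq p_X(i)$ satisfy $p_1\geq p_2\geq p_3>0$. Let $\mu$ be the sum over $y$ of the median of $p(y|1),p(y|2),p(y|3)$. Then
\begin{equation}\label{ternary}
G_0=J-(\mu-1)^+\big(H(X)-H_b(p_1)\big).
\end{equation}
An optimal mechanism can be chosen to depend on $p_X$ only through its most likely value, and to be $p_X$-invariant if $\mu\leq1$.
\end{theorem}
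\begin{proof}
Put $\Delta\triangleq H(X)-H_b(p_1)=\phi(p_2)+\phi(p_3)-\phi(p_2+p_3)$. We must show that the least value of $H(Y|U)$ is $I_F+(\mu-1)^+\Delta$.

We begin with the converse. For $\mu\leq1$ it is $G_0\leq J$. In general, an optimal $U$ satisfies $Y=f(X,U)$ for some function $f$ \cite[Lemma 1]{RG}, \cite[Lemma 5]{Shkel}. The random sets $\mathcal{A}_y\triangleq\{x:f(x,U)=y\}$ partition $[3]$, and $\Pr\{x\in\mathcal{A}_y\}=p(y|x)$. Define
\begin{equation*}
F(\mathcal{A})\triangleq\phi\Big(\sum_{x\in\mathcal{A}}p_x\Big)+\Delta\ind{|\mathcal{A}|\geq2}.
\end{equation*}
We claim that $F$ is submodular, i.e., $F(\mathcal{A}\cup\{i\})+F(\mathcal{A}\cup\{j\})\geq F(\mathcal{A}\cup\{i,j\})+F(\mathcal{A})$ for distinct $i,j\notin\mathcal{A}$. For $|\mathcal{A}|=1$, this follows from the concavity of $\phi$ and $\Delta\geq0$. For $\mathcal{A}=\emptyset$, it reads $\phi(p_i)+\phi(p_j)-\phi(p_i+p_j)\geq\Delta$, which holds because the left side is increasing in $p_i$ and in $p_j$.

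Among random sets with given inclusion probabilities, the expectation of a submodular function is minimized by the nested level sets of these probabilities \cite{Lovasz}. Since at most one $\mathcal{A}_y$ has two or more elements, we conclude that
\begin{equation*}
H(Y|U)+\Delta\geq\sum_y\E[F(\mathcal{A}_y)]\geq\sum_y\int_0^1F(\{x:p(y|x)>t\})\,dt=I_F+\mu\Delta.
\end{equation*}

For achievability, let $a_0(y)\triangleq\min_xp(y|x)$, and for $i\in[3]$ let $a_i(y)\triangleq\min_{x\neq i}p(y|x)-a_0(y)$ and $\alpha_i\triangleq\sum_ya_i(y)$. For each $y$, at most one of $a_1(y),a_2(y),a_3(y)$ is positive. Hence $\mu=\tau+\alpha_1+\alpha_2+\alpha_3$, and
\begin{equation}\label{resid}
a_0(y)+\sum_{i\in[3]\setminus\{x\}}a_i(y)\leq p(y|x),\qquad\forall x,y.
\end{equation}
Summed over $y$, the level set $\{x:p(y|x)>t\}$ equals $[3]$ on a length $\tau$, equals $[3]\setminus\{i\}$ on a length $\alpha_i$, and equals $\{i\}$ on a length $1-\mu+\alpha_i$. Therefore,
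\begin{equation}\label{IF3}
I_F=\sum_{i=1}^3\alpha_iH_b(p_i)+(1-\mu)H(X).
\end{equation}
Summing (\ref{resid}) over $y$ for $x=1$ gives $\mu-1\leq\alpha_1$. We can thus scale $a_1$ down to a function $a_1'$ of total mass $\alpha_1'=\alpha_1-(\mu-1)^+$. Put $a_i'=a_i$ and $\alpha_i'=\alpha_i$ for $i=2,3$. By (\ref{resid}), the residual $p(\cdot|x)-a_0-\sum_{i\in[3]\setminus\{x\}}a_i'$ is non-negative. Its mass is $\alpha_x'+(1-\mu)^+$.

Draw $U=(Y_1,Y_2,Y_3)$, independently of $X$, as follows.
\begin{itemize}
\item With probability $a_0(y)$, all three coordinates equal $y$.
\item With probability $a_i'(y)$, $Y_i$ is drawn from its normalized residual and the other two coordinates equal $y$.
\item With probability $(1-\mu)^+$, every coordinate is drawn from its normalized residual.
\end{itemize}
These probabilities sum to one, and $Y_x\sim p(\cdot|x)$. For $Y=Y_X$, we obtain
\begin{equation*}
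H(Y|U)\leq\sum_{i=1}^3\alpha_i'H_b(p_i)+(1-\mu)^+H(X)=I_F+(\mu-1)^+\Delta,
\end{equation*}
by (\ref{IF3}). The distribution $p_X$ was used only to choose which $a_i$ to scale down.
\end{proof}
For binary $Y$ we have $\mu=1$, and (\ref{ternary}) with (\ref{IF3}) reduces to the formula for $(|\mathcal{X}|,|\mathcal{Y}|)=(3,2)$ in \cite{RG}.

\section{Numerical results}
Table \ref{tab} compares the lower bounds on four sources for which $G_0$ is given by Theorem \ref{th4} or Proposition \ref{limits}. In the cyclic source, $X$ is uniform on $\{0,1,2\}$, and $Y$ equals $X$ with probability $0.9$ and $X+1$ modulo $3$ otherwise. The earlier bounds are trivial in the first three rows. Theorem \ref{th1} gives the better guarantee in the first row, and Theorem \ref{th2} in the last.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Source & Bound in (\ref{RGbound}) & $(H(Y)-I_E-1)^+$ & $K$ & $J-1+e^{-J}$ & $G_0$ & $J$\\
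\hline\hline
Cyclic & 0 & 0 & 0.039 & 0.009 & 0.139 & 0.139\\
$(3,2)$ subset & 0 & 0 & 0.193 & 0.193 & 0.462 & 0.693\\
$(n,2)$ subset, $n\to\infty$ & 0 & 0 & 0.193 & 0.193 & 0.193 & 0.693\\
$(n,3)$ subset, $n\to\infty$ & 0 & 0.099 & 0.324 & 0.432 & 0.432 & 1.099\\
\hline
\end{tabular}
\caption{Lower bounds on $G_0$, its exact value, and the upper bound $J$, in nats.}
\label{tab}
\end{table}

For the $3\times3$ channel in \cite[Example 1]{RG}, we have $\mu=1$ and $(\alpha_1,\alpha_2,\alpha_3)=(0.2,0.1,0.2)$. With uniform $X$, the lower bound in (\ref{RGbound}) is $0.536$ and that of Corollary \ref{cor1} is $0.599$. Theorem \ref{th4} gives $G_0=0.767$.

\section{Conclusions}
Under full data observation, the optimal utility is given by a closed-form expression within a factor of four under perfect privacy, and within a factor of five at any leakage, for all finite alphabets. Under perfect privacy, a curator who does not know $p_X$ can always collect a quarter of the optimum, and cannot in general guarantee more than a fraction $1-1/(2\ln2)$. Whether the latter fraction is always achievable remains open.

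\appendices
\section{}\label{appA}
For $r=1$ all three expressions vanish. For $r\neq1$, the identity follows from
\begin{equation*}
\int_0^1\eta(\bar v+vr)\,dv=\frac1{r-1}\int_1^r\eta(s)\,ds,\qquad\int_1^r\eta(s)\,ds=\frac{r^2\ln r}2-\frac{(3r-1)(r-1)}4.
\end{equation*}
For the inequality, put $d\triangleq r-1\geq-1$. Since $\eta(1)=\eta'(1)=0$ and $\eta''(s)=1/s$, Taylor's formula gives
\begin{equation*}
\eta(1+vd)=d^2\int_0^v\frac{v-s}{1+sd}\,ds.
\end{equation*}
With $g(s)\triangleq(1-s)/(1+sd)$ for $s\in[0,1)$, it follows that
\begin{equation*}
\eta(r)=d^2\int_0^1g(s)\,ds,\qquad\int_0^1\eta(1+vd)\,dv=d^2\int_0^1\frac{1-s}2\,g(s)\,ds.
\end{equation*}
We have $g'(s)=-(1+d)/(1+sd)^2\leq0$. The weight $(1-s)/2$ is also non-increasing, and its integral is $1/4$. Chebyshev's integral inequality completes the proof.

\section{}\label{appB}
Let $b$ be the largest value of $R$. For $z\geq0$, define
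\begin{equation*}
M(z)\triangleq\E\big[\max\{R,z\}^{\bar\theta}\big],\qquad N(z)\triangleq\E[\max\{R,z\}],\qquad\pi(z)\triangleq\frac{\E[R^{\bar\theta}\ind{R>z}]}{M(z)}.
\end{equation*}
The numerator of $\pi$ is non-increasing and right-continuous, and $M$ is positive, continuous and non-decreasing. Hence $\pi$ is non-increasing and right-continuous, with $\pi(0)=1$ and $\pi(z)=0$ for $z\geq b$. Let $\rho(t)\triangleq\sup\{z:\pi(z)>t\}$. Then $\rho$ is non-increasing, takes values in $(0,b]$, and the set $\{t:\rho(t)>z\}$ has length $\pi(z)$.

Except at the finitely many values of $R$, we have $N'(z)=\Pr\{R\leq z\}$ and $M'(z)=\bar\theta z^{-\theta}N'(z)$, as well as
\begin{equation}\label{b1}
1-\pi(z)=\frac{z^{\bar\theta}N'(z)}{M(z)}.
\end{equation}
The left side of (\ref{tilteq}) is $\bar\theta^{-1}\ln M(z)-\ln z$. It is continuous, vanishes for $z\geq b$, and by (\ref{b1}) has derivative $-\pi(z)/z$. It therefore equals
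\begin{equation*}
\int_z^\infty\frac{\pi(s)}s\,ds=\int_0^1(\ln\rho(t)-\ln z)^+dt,
\end{equation*}
which proves (\ref{tilteq}). Adding $\ln z$ to both sides and letting $z\to0$, monotone convergence gives $\int_0^1\ln\rho\,dt=\bar\theta^{-1}\ln M(0)>-\infty$. Thus $\ln\rho$ is integrable.

Finally, Jensen's inequality gives $M\leq N^{\bar\theta}$. By (\ref{b1}),
\begin{equation*}
\theta z^{\theta-1}(1-\pi(z))\geq\theta N(z)^{\theta-1}N'(z)=\frac{d}{dz}N(z)^\theta.
\end{equation*}
Since $N(0)=1$ and $N(b)=b$, we conclude that
\begin{equation*}
\int_0^1\rho^\theta\,dt=\int_0^b\theta z^{\theta-1}\pi(z)\,dz\leq b^\theta-\big(N(b)^\theta-N(0)^\theta\big)=1.
\end{equation*}

\begin{thebibliography}{99}
\bibitem{RG-JSAIT}
B.~Rassouli and D.~G\"und\"uz, ``On perfect privacy,'' \emph{IEEE Journal on Selected Areas in Information Theory}, vol.~2, no.~1, pp.~177--191, 2021.

\bibitem{Shkel}
Y.~Y. Shkel, R.~S. Blum, and H.~V. Poor, ``Secrecy by design with applications to privacy and compression,'' \emph{IEEE Transactions on Information Theory}, vol.~67, no.~2, pp.~824--843, 2021.

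\bibitem{Coban}
S.~E. Coban, Y.~Y. Shkel, and E.~Telatar, ``Structure and complexity of perfect functional representations,'' arXiv:2611.25094, 2026.

\bibitem{RG}
B.~Rassouli and D.~G\"und\"uz, ``Information-theoretic privacy-preserving schemes based on perfect privacy,'' arXiv:2301.11754, 2023.

\bibitem{LiElGamal}
C.~T. Li and A.~El~Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Transactions on Information Theory}, vol.~64, no.~11, pp.~6967--6978, 2018.

\bibitem{Zamani}
A.~Zamani, T.~J. Oechtering, and M.~Skoglund, ``On the privacy-utility trade-off with and without direct access to the private data,'' \emph{IEEE Transactions on Information Theory}, vol.~70, no.~3, pp.~2177--2200, 2024.

\bibitem{FSW}
G.~Flamich, S.~M. Sriramu, and A.~B. Wagner, ``The redundancy of non-singular channel simulation,'' in \emph{IEEE International Symposium on Information Theory (ISIT)}, 2025.

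\bibitem{Hill}
S.~Hill, F.~Alajaji, T.~Linder, and G.~Flamich, ``Rejection sampling is optimal for relative entropy coding,'' arXiv:2604.23076, 2026.

\bibitem{Flamich}
G.~Flamich, S.~Hill, F.~Alajaji, and T.~Linder, ``Functional information, optimal channel simulation and lossy source coding,'' arXiv:2611.20279, 2026.

\bibitem{Li}
C.~T. Li, ``The optimal constant for one-shot channel simulation and strong functional representation lemma,'' arXiv:2611.13397, 2026.

\bibitem{Rosenblatt}
M.~Rosenblatt, ``Remarks on a multivariate transformation,'' \emph{The Annals of Mathematical Statistics}, vol.~23, no.~3, pp.~470--472, 1952.

\bibitem{FV}
U.~Feige and J.~Vondr\'ak, ``Approximation algorithms for allocation problems: Improving the factor of $1-1/e$,'' in \emph{IEEE Symposium on Foundations of Computer Science (FOCS)}, 2006.

\bibitem{AW}
M.~Adamczyk and M.~W{\l}odarczyk, ``Random order contention resolution schemes,'' in \emph{IEEE Symposium on Foundations of Computer Science (FOCS)}, 2018, pp.~790--801.

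\bibitem{Makur}
A.~Makur and J.~Singh, ``Doeblin coefficients and related measures,'' arXiv:2309.08475, 2023.

\bibitem{Lovasz}
L.~Lov\'asz, ``Submodular functions and convexity,'' in \emph{Mathematical Programming: The State of the Art}. Springer, 1983, pp.~235--257.
\end{thebibliography}
\end{document}
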